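# A NOTE ON THE EIGENVALUES OF THE STAHEL–DONOHO ESTIMATOR BEYOND ITS BREAKDOWN POINT

Claude

*Autonomous unpublished manuscript*

Gather and Hilker (1997) showed that a modified MAD gives the Stahel–Donoho estimator the maximal breakdown point $\lfloor (n-p+1)/2\rfloor/n$ at samples of size $n$ in general position in $\mathbb R^p$. This number only records when some eigenvalue of the scatter matrix fails. For such samples with $n\ge p+3$ we find the breakdown point of each eigenvalue of their estimator, and show that all eigenvalues implode together. We also bound from below the number of eigenvalues that any affine equivariant scatter estimator loses when $m$ points are replaced. A modified Stahel–Donoho estimator attains this bound for all $m<2n/3-p$ at once, provided that the sample is in general position and $n>3p$. If moreover $n\ge 6p-2$, any prescribed eigenvalue can be given the breakdown point $\lfloor n/2\rfloor/n$, which is maximal and does not depend on $p$. A second modification comes within a universal factor of the bound for every $m$ and every sample not contained in a hyperplane. Both modifications use the labels of the observations to break ties.

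*AMS subject classifications.* Primary 62F35; secondary 62H12.

*Key words and phrases.* Affine equivariance, breakdown point, eigenvalues, explosion and implosion, Stahel–Donoho estimator.

---

A scatter estimator is said to break down as soon as its largest eigenvalue explodes or its smallest one implodes. This definition does not distinguish a matrix that has lost one of its $p$ dimensions from a matrix that has lost them all. We therefore count the eigenvalues that fail, and we begin with the limit that affine equivariance puts on this count.

Let $X=(x_1,\dots,x_n)$ be a sample in $\mathbb R^p$, where $n>p\ge2$, and let $N=\{1,\dots,n\}$. For $B\subset N$ let $X_B=(x_i)_{i\in B}$, and let $d(X_B)$ be the codimension of its affine hull, with $d(X_\emptyset)=p$. The number of dimensions that can be removed by deleting $s$ points is

$$\rho_X(s)=\max\{d(X_B): |B|\ge n-s\}.$$

If $c(X)$ is the largest number of observations in a hyperplane, then $\rho_X(s)\ge1$ exactly when $s\ge n-c(X)$. The sample is in general position if $c(X)=p$. In that case

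$$\rho_X(s)=\min\{p,(s-n+p+1)_+\},\qquad\text{where } x_+=\max\{x,0\}. \tag{1}$$

A *scatter estimator* $V$ assigns a positive semidefinite matrix to every sample. It is always required to be affine equivariant: $V(AY+b)=AV(Y)A'$ for nonsingular $A$. Let $\mathcal Y_m(X)$ consist of the samples that differ from $X$ in at most $m$ points, and write $\lambda_1\ge\dots\ge\lambda_p$ for eigenvalues. The numbers of exploding and of imploding eigenvalues of $V$ at $X$ are

$$e_+(m)=\#\Big\{j:\sup_{Y\in\mathcal Y_m(X)}\lambda_j(V(Y))=\infty\Big\},\qquad e_-(m)=\#\Big\{j:\inf_{Y\in\mathcal Y_m(X)}\lambda_j(V(Y))=0\Big\}.$$

The breakdown point $\varepsilon_j^*(X;V)$ of the $j$th eigenvalue is the smallest $m/n$ for which $j\le e_+(m)$ or $j>p-e_-(m)$. The ordinary replacement breakdown point [Donoho and Huber (1983)] is $\varepsilon^*=\min_j\varepsilon_j^*$.

**THEOREM 1.** *For every scatter estimator, every sample $X$ and all $m_1,m_2\in\{0,\dots,n\}$,*

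$$e_+(m_1)+e_-(m_2)\ge\rho_X(m_1+m_2). \tag{2}$$

*In particular, $\varepsilon_j^*(X;V)\le\lfloor n/2\rfloor/n$ for every $j$.*

All proofs are in the Appendix. The first value of $m_1=m_2$ for which the right side of (2) is positive gives the known bound $\varepsilon^*\le\lfloor (n-c(X)+1)/2\rfloor/n$ [Davies (1987), Davies and Gather (2005)].

We now turn to the Stahel–Donoho estimator. As in Gather and Hilker (1997), let $\operatorname{mad}_k$ be the average of the $\lceil (n+k)/2\rceil$th and the $(\lfloor (n+k)/2\rfloor+1)$th smallest absolute deviations from the median. The outlyingness of $y_i$ in the sample $Y$ is

$$O_i=\sup_{\|a\|=1}\frac{|a'y_i-\operatorname{med}(a'Y)|}{\operatorname{mad}_k(a'Y)},$$

where $0/0=0$ and $x/0=\infty$ for $x>0$. Let $w$ be positive and continuous on $[0,\infty)$, with $(1+x^2)w(x)$ bounded, and let $w(\infty)=0$. Put

$$t_k=\frac{\sum_i w(O_i)y_i}{\sum_i w(O_i)},\qquad V_k=\frac{\sum_i w(O_i)(y_i-t_k)(y_i-t_k)'}{\sum_i w(O_i)},$$

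with $V_k=0$ if all weights vanish. At a univariate sample with maximal multiplicity $p$, Gather and Hilker found the numbers of replacements needed for explosion and for implosion of $\operatorname{mad}_k$ to be

$$m_+=\Big\lfloor\frac{n-k+1}2\Big\rfloor,\qquad m_-=\Big\lfloor\frac{n-2p+k+2}2\Big\rfloor,\qquad\text{so that } m_++m_-=n-p+1. \tag{3}$$

**THEOREM 2.** *Let $X$ be in general position and $\max\{0,2p-n\}\le k\le n-3$. Then $V_k$ satisfies*

$$e_+(m)=\min\{p,(m-m_++1)_+\}\quad\text{and}\quad e_-(m)=0\qquad\text{for } m<m_-,$$

*whereas $m_-$ replacements can turn $V_k$ into the zero matrix. Hence*

$$\varepsilon_j^*(X;V_k)=\min\{m_++j-1,\;m_-\}/n,\qquad j=1,\dots,p. \tag{4}$$

For $k\in\{p-1,p\}$ the minimum of (4) over $j$ is the value $\lfloor(n-p+1)/2\rfloor/n$ of Gather and Hilker. Explosion proceeds one eigenvalue at a time, but implosion is total. By (3), no $k$ in the stated range raises (4) above $\lfloor(n-p+j)/2\rfloor/n$.

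The total collapse can be avoided. Call a scatter estimator $W$ a *guard* if the range of $W(Y)$ is always the linear span $U(Y)$ of the differences $y_i-y_l$. Given a guard and a constant $\tau\ge1$, we truncate the eigenvalues of $V_k$ relative to $W$:

$$V_k^W=W^{1/2}\,\psi\big(W^{-1/2}V_kW^{-1/2}\big)\,W^{1/2},\qquad \psi(x)=\min\{\tau,\max\{1/\tau,x\}\}. \tag{5}$$

Here the matrices act on $U(Y)$, and $\psi$ is applied to eigenvalues. Since (5) equals $\psi(V_kW^{-1})W$, it is affine equivariant. It coincides with $V_k$ whenever $V_k$ lies between $W/\tau$ and $\tau W$. Our main result says that, over a wide range of $m$, inequality (2) is the only restriction on $e_+$ and $e_-$.

**THEOREM 3.** *Let $0\le M<2n/3$ be an integer, and let $E_+,E_-$ be functions from $\{0,\dots,M\}$ to the nonnegative integers. There is a guard $W$, depending only on $n,p,M,E_+,E_-$, such that for every $k$ and $\tau$ the estimator $V_k^W$ satisfies*

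$$e_+(m)\le E_+(m),\qquad e_-(m)\le E_-(m),\qquad m=0,\dots,M,$$

*at every sample $X$ with $M<2n/3-c(X)$ and*

$$E_+(m_1)+E_-(m_2)\ge\rho_X(m_1+m_2)\qquad\text{for all } m_1,m_2\le M. \tag{6}$$

By Theorem 1, no scatter estimator satisfies these bounds at a sample where (6) fails.

For samples in general position with $n>3p$, let $M$ be the largest integer below $2n/3-p$ and let $E_\pm(m)=(m-m_\pm+1)_+$. Write $V_k^*$ for the resulting estimator (5).

**COROLLARY 1.** *Let $X$ be in general position.*

(i) *If $n>3p$ and $k\in\{p-1,p\}$, then $V_k^*$ has the maximal breakdown point $\lfloor(n-p+1)/2\rfloor/n$ and satisfies*

$$e_\pm(m)=\min\{p,(m-m_\pm+1)_+\}\qquad\text{for all } m<2n/3-p. \tag{7}$$

*No scatter estimator with $e_+(m_+-1)=e_-(m_--1)=0$ has a smaller value of $e_+(m)$ or $e_-(m)$ for any such $m$.*

(ii) *If $n\ge6p-2$, then (7) and its optimality hold for all $k=0,\dots,2p-1$, and*

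$$\varepsilon_j^*(X;V_k^*)=\frac1n\min\Big\{\Big\lfloor\frac{n-k+2j-1}2\Big\rfloor,\Big\lfloor\frac{n+k-2j+2}2\Big\rfloor\Big\},\qquad j=1,\dots,p. \tag{8}$$

*For $k\in\{2j-2,2j-1\}$ this is the maximal value $\lfloor n/2\rfloor/n$.*

For example, let $n=120$, $p=20$ and $k=19$. Fifty replacements can annihilate $V_k$. They leave nineteen eigenvalues of $V_k^*$ bounded away from zero and infinity, and its tenth eigenvalue fails only when sixty points are replaced.

The condition $M<2n/3-c(X)$ in Theorem 3 cannot be relaxed to allow equality. For samples in general position with $n=3p$, the choice $M=p$, $E_+=0$, $E_-(m)=(m-p+1)_+$ satisfies (6), but it is not attainable.

**PROPOSITION 1.** *If $n=3p$, no scatter estimator has $e_+(p)=0$ and $e_-(p)\le1$ at all samples in general position.*

At the price of a constant factor, the restrictions on $m$ and $c(X)$ can be removed, and $E_\pm$ need not be specified.

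**THEOREM 4.** *There is a guard $W$, depending only on $n$ and $p$, such that for every $k$ and $\tau$ the estimator $V_k^W$ satisfies*

$$\max\{e_+(m),e_-(m)\}\le(6\rho_X(2m)-4)_+$$

*for every $m$ and every sample $X$ not contained in a hyperplane.*

This should be compared with the bound $e_+(m)+e_-(m)\ge\rho_X(2m)$, which holds even for an estimator designed for the given $X$ and $m$. Suppose, for instance, that $X$ spans $\mathbb R^p$, that one variable is binary, and that the other variables form a sample in general position in $\mathbb R^{p-1}$. Then $c(X)\ge n/2$, so no scatter estimator has a breakdown point much above $1/4$. But $\rho_X(n-p)\le1$. Hence at most two eigenvalues of the estimator in Theorem 4 explode, and at most two implode, for all $m\le(n-p)/2$.

The modification need not affect the behavior in large uncontaminated samples.

**PROPOSITION 2.** *Fix $p$ and $k$. Let the observations be independent, with a common distribution that has finite second moments and gives no mass to hyperplanes. For each $n$ let $W$ be one of the guards constructed for Theorems 3 and 4, and let $\tau=\tau_n\to\infty$. Then almost surely $V_k^W=V_k$ for all large $n$.*

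The guards involve ties, which are broken by means of the labels of the observations. The results hold however this is done. If the observations are first sorted by their classical Mahalanobis distances, which are distinct almost everywhere for $n\ge p+2$, the estimators become permutation invariant outside a null set.

Such an exception is unavoidable in (7). Let $p=2$, $k=1$ and $n=2q+1$, where $q\ge5$ is odd. Let $X$ be in general position and contain the origin and the vertex set $P$ of a regular $q$-gon centered there. A permutation invariant scatter estimator is a multiple of the identity at $Y_t=\{0\}\cup P\cup tP$. Up to order, both $Y_t$ and $Y_t/t$ belong to $\mathcal Y_q(X)$. Letting $t\to\infty$ gives $e_+(q)=2$ or $e_-(q)=2$, whereas both values in (7) are 1.

The guards require a search over subsets, and we make no claim about fast computation. We have not determined the attainable counts exactly for $m\ge2n/3-c(X)$, nor the best constant in Theorem 4.

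The closest earlier results are those of Tyler (1994) and Gather and Hilker (1997). Zuo and Cui (2005) treat the ordinary breakdown point and the limit theory of a wider class of weighted scatter matrices. Gather and Hilker noted that Tyler's version of the modified MAD amounts to $k=2(p-1)$, and they replaced it by $k\in\{p-1,p\}$. By (4), Tyler's version has an optimality of its own: for $n>2p$ it gives the smallest eigenvalue of $V_k$ the maximal breakdown point $\lfloor n/2\rfloor/n$. Tyler (2005) stresses that ordinary breakdown concerns only the extreme eigenvalues, but his subject is the eigenvectors. Projection pursuit yields robust eigenvalue estimates [Croux and Ruiz-Gazen (2005)], which are only orthogonally equivariant. We know of no earlier count of the failing eigenvalues under affine equivariance.

Several of our tools are borrowed. Theorem 1 extends the stretching argument of Davies (1987) from hyperplanes to flats of any codimension. The use of a best subset goes back to Rousseeuw (1985), and Vakili and Schmitt (2014) select one by an affine invariant criterion. Our criterion is a variant of the Dikin–Stewart–Todd condition number [see Ekbatani, Natura and Végh (2021)]. The proof of Theorem 4 adapts the size of a subset to its degeneracy, as Davies and Gather (2005, Section 5.2) do for the univariate MAD. It also uses the doubling device of online algorithms [Chrobak and Kenyon-Mathieu (2006)].

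## APPENDIX

For symmetric matrices write $A\preceq_rB$ if $a'Aa\le a'Ba$ for all $a$ in some subspace of codimension at most $r$, and write $\preceq$ for $\preceq_0$. Then $A\preceq_rB\preceq_sC$ implies $A\preceq_{r+s}C$. By the Courant–Fischer theorem, $A\preceq_rB$ implies $\lambda_{j+r}(A)\le\lambda_j(B)$ for $j+r\le p$. If $A$ and a positive definite $B$ are diagonalized by a common congruence, then $A\preceq_r\gamma B$ means that at most $r$ of the ratios $A_{ll}/B_{ll}$ exceed $\gamma$.

For a sample $Y$ and $J\subset N$ put

$$S_J=S_J(Y)=n^{-2}\sum_{i,l\in J,\ i<l}(y_i-y_l)(y_i-y_l)'.$$

Thus $S_B\preceq S_J$ for $B\subset J$, and $S_N$ is the sample covariance matrix.

A *basis* of a nonempty set $J$ is a set $G\subset J$ such that $Y_G$ is affinely independent and has the same affine hull as $Y_J$. Each $y_i$, $i\in J$, then has a unique representation $\sum_{g\in G}b_gy_g$ with $\sum b_g=1$. Let $\kappa_J\ge1$ be the maximum of $\sum|b_g|$ over all bases $G$ of $J$ and all $i\in J$, and put $\gamma_J=2n^2\kappa_J^2$. These numbers are affine invariant and, for given $n$, depend only on $Y_J$.

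**LEMMA 1.** *If $J\ne\emptyset$, $B\subset J$ and $d(Y_B)\le r$, then $S_J\preceq_r\gamma_JS_B$. In particular, $d(Y_{J\cap K})\le r$ implies $S_J\preceq_r\gamma_JS_K$.*

PROOF. We may assume $r<p$, so that $B\neq\emptyset$. Take a basis $G_0$ of $B$ and an index $g_0\in G_0$. Extend $G_0$ to a basis $G$ of $J$, which takes at most $r$ further indices. If $a$ is orthogonal to $y_g-y_{g_0}$ for all $g\in G\setminus G_0$, then for $i\in J$

$$|a'(y_i-y_{g_0})|\le\kappa_J\max_{g\in G_0}|a'(y_g-y_{g_0})|\le n\kappa_J(a'S_Ba)^{1/2}.$$

Hence $(a'(y_i-y_l))^2\le4n^2\kappa_J^2\,a'S_Ba$ for $i,l\in J$. Summing over the fewer than $n^2/2$ pairs gives the claim. □

**PROOF OF THEOREM 1.** Let $r=\rho_X(m_1+m_2)$. There is a set $B$ with $|B|\ge n-m_1-m_2$ such that $X_B$ lies in a flat $F$ of codimension $r$. We may assume $0\in F$. Split $N\setminus B$ into sets $C_1,C_2$ with $|C_1|\le m_1$ and $|C_2|\le m_2$.

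Let $A_t$ be the identity on $F$ and multiplication by $t$ on $F^\perp$. Form $Y_t$ from $X$ by applying $A_t$ to the points indexed by $C_1$, and put $Z_t=A_t^{-1}Y_t$. Then $Y_t\in\mathcal Y_{m_1}(X)$, $Z_t\in\mathcal Y_{m_2}(X)$, and

$$a'V(Y_t)a=t^2a'V(Z_t)a\qquad\text{for } a\in F^\perp.$$

Put $u=e_+(m_1)$ and $v=e_-(m_2)$, and suppose that $u+v<r$. Then $F^\perp$ contains a unit vector orthogonal to the first $u$ eigenvectors of $V(Y_t)$ and to the last $v$ eigenvectors of $V(Z_t)$. This gives

$$\lambda_{u+1}(V(Y_t))\ge t^2\lambda_{p-v}(V(Z_t)).$$

As $t\to\infty$, the left side is bounded and the right side is not. This contradiction proves (2).

For $m=\lfloor n/2\rfloor$ we have $\rho_X(2m)=p$. Thus $e_+(m)+e_-(m)\ge p$, and every eigenvalue has broken down. □

**PROOF OF THEOREM 2.** Put $h=\lfloor(n+k)/2\rfloor+1$. Then $m_+=n-h+1$, $m_-=h-p$ and $p+1\le h\le n-1$. Let $D(a)$ be the $h$th smallest of the numbers $|a'y_i-\operatorname{med}(a'Y)|$, so that $D(a)/2\le\operatorname{mad}_k(a'Y)\le D(a)$.

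We use two facts. First, $h>n/2$, so an interval containing $h$ of the projections $a'y_i$ contains their median and has length at least $D(a)$. Second, if $O_i\le R$ for all $i$ in a nonempty set $J$, then

$$c_1\,a'S_Ja\le a'V_ka\le c_2\,(n/|J|)\,D(a)^2, \tag{9}$$

where $c_1,c_2>0$ depend only on $R$ and $w$. For the left inequality, keep only the terms $i\in J$ in the numerator of $V_k$ and use that $w$ is bounded. For the right one, replace $a't_k$ by the median, which can only increase the weighted sum of squares, and use that $x^2w(x)$ is bounded.

Let $m<m_-$ and $Y\in\mathcal Y_m(X)$, and let $J$ index $n-m$ unchanged points. For each $a$, the $h$ projections nearest to the median include those of $p+1$ unchanged points. These points form a basis of $X$. With $\kappa=\kappa_N(X)$ it follows that

$$|a'x_i-\operatorname{med}(a'Y)|\le\kappa D(a)\qquad\text{for all } i.$$

Thus $O_i\le2\kappa$ for $i\in J$. The finitely many possible matrices $S_J$ are positive definite, so (9) gives $e_-(m)=0$.

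Next put $s=(m-m_++1)_+$, and let the unit vector $a$ be orthogonal to $s$ chosen points $y_i$ with $i\notin J$. Then $n-m+s\ge h$ projections are bounded in absolute value by $\max_i\|x_i\|$. Hence $D(a)\le2\max_i\|x_i\|$, and (9) gives $e_+(m)\le s$. Conversely, Theorem 1 with $m_2=m_--1$, together with (1) and (3), gives $e_+(m)\ge\min\{p,s\}$.

Finally, replace $m_-$ points other than $x_1$ by copies of $x_1$. At least $p+1$ points are unchanged. Let $x_i\ne x_1$ be one of them, and take the hyperplane through $x_1$ and $p-1$ further unchanged points different from $x_i$. It contains $h$ points of the new sample and does not contain $x_i$. Therefore $O_i=\infty$.

On the other hand, in any direction the $h$ projections nearest to the median include either that of a copy of $x_1$ or those of $p+1$ unchanged points. Therefore $O_1\le2\kappa$. So exactly $x_1$ and its copies have positive weight, and $V_k=0$. Formula (4) follows. □

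The next two proofs construct guards. Since $W/\tau\preceq V_k^W\preceq\tau W$, it suffices to bound $e_\pm$ for $W$ itself. The constructions require choices among minimizing subsets and among common diagonalizations. We make them by a fixed measurable rule in the affine coordinates given by the lexicographically first basis of $N$, and then transform back. This makes $W$ affine equivariant.

**PROOF OF THEOREM 3.** Fix $Y$ and write $m_J=n-|J|$. Call $J$ *admissible* if $m_J\le M$ and every $B\subset J$ has the following two properties:

(a) $d(Y_B)=0$ if $|B|\ge2n/3-M$;

(b) $d(Y_B)\le E_+(m_1)+E_-(m_2)$ if $m_1,m_2\le M$ and $|B|\ge n-m_1-m_2$.

If no set is admissible, put $W=S_N$. Otherwise we shall construct a positive definite $W$ such that

$$W\preceq_{E_+(m_J)}\gamma_J^4S_J\quad\text{and}\quad S_J\preceq_{E_-(m_J)}\gamma_J^4W\qquad\text{for all admissible } J. \tag{10}$$

This will prove the theorem. Indeed, let $X$ satisfy its hypotheses, let $Y\in\mathcal Y_m(X)$ with $m\le M$, and let $J$ index exactly $n-m$ unchanged points. Then (a) holds because $2n/3-M>c(X)$, and (b) holds by (6). Moreover $S_J$ is positive definite, and the pair $(\gamma_J,S_J)$ ranges over a finite set determined by $X$. So (10) gives $e_\pm(m)\le E_\pm(m)$.

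*Step 1: two reference sets.* Call admissible sets $J,K$ *linked* if $d(Y_{J\cap K})=0$. By (a), each admissible set is linked to itself. For any three admissible sets, the sizes of the pairwise intersections add up to at least $3(n-M)-n$. One intersection therefore has at least $2n/3-M$ elements, so two of the three sets are linked.

Let $J_1$ minimize $\gamma_J$ among the admissible sets. Let $\mathcal A_1$ be the class of admissible sets linked to $J_1$, and let $\mathcal A_2$ be the class of the other admissible sets. If $\mathcal A_2\ne\emptyset$, let $J_2$ minimize $\gamma_J$ in $\mathcal A_2$. Applying the preceding paragraph to $J_1,J_2,K$ shows that every $K\in\mathcal A_2$ is linked to $J_2$. With $S_{(\nu)}=S_{J_\nu}$, Lemma 1 and the minimality of $\gamma_{J_\nu}$ give

$$S_J\preceq\gamma_JS_{(\nu)}\quad\text{and}\quad S_{(\nu)}\preceq\gamma_JS_J\qquad\text{for } J\in\mathcal A_\nu,\ \nu=1,2. \tag{11}$$

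If $\mathcal A_2=\emptyset$, then $W=S_{(1)}$ satisfies (10). From now on let $\mathcal A_2\neq\emptyset$.

*Step 2: comparing the two matrices.* Choose coordinates in which $S_{(1)}$ and $S_{(2)}$ are both diagonal. The matrix $W$ will be diagonal too, with each entry copied from one of them.

Consider first the coordinates in which $S_{(2)}$ has the larger entry. Number them so that the ratios of the entries of $S_{(2)}$ to those of $S_{(1)}$ are $\theta_1\ge\theta_2\ge\dots>1$. Let $J\in\mathcal A_1$, $K\in\mathcal A_2$ and $r=E_+(m_J)+E_-(m_K)$. Since $|J\cap K|\ge n-m_J-m_K$, property (b) gives $d(Y_{J\cap K})\le r$. By Lemma 1 and (11),

$$S_{(2)}\preceq\gamma_KS_K\preceq_r\gamma_K^2S_J\preceq\gamma_K^2\gamma_JS_{(1)}.$$

Hence $\theta_l\le\max\{\gamma_J^3,\gamma_K^3\}$ for $l>r$. For $u,v\ge1$ define

$$\alpha_u=\min\{\gamma_J^3:J\in\mathcal A_1,\ E_+(m_J)<u\},\qquad \beta_v=\min\{\gamma_K^3:K\in\mathcal A_2,\ E_-(m_K)<v\},$$

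with $\min\emptyset=\infty$. Whenever $\theta_{u+v-1}$ is defined, we then have

$$\theta_{u+v-1}\le\max\{\alpha_u,\beta_v\}. \tag{12}$$

*Step 3: choosing the entries.* Start with $u=v=1$ and treat these coordinates in order, the current one being $l=u+v-1$.

- If $\alpha_u\ge\beta_v$, give $W$ the larger entry and increase $u$ by one. By (12), the ratio of $W$ to $S_{(1)}$ in this coordinate is at most the value $\alpha_u$ just used. The ratio of $S_{(2)}$ to $W$ is 1.
- If $\alpha_u<\beta_v$, give $W$ the smaller entry and increase $v$ by one. The ratio of $S_{(2)}$ to $W$ is at most the value $\beta_v$ just used. The ratio of $W$ to $S_{(1)}$ is 1.

For $J\in\mathcal A_1$ we have $\alpha_u\le\gamma_J^3$ as soon as $u>E_+(m_J)$. For $K\in\mathcal A_2$ we have $\beta_v\le\gamma_K^3$ as soon as $v>E_-(m_K)$. In all remaining coordinates the entry of $W$ will be at most that of $S_{(1)}$ and at least that of $S_{(2)}$, whichever is copied. Therefore

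$$W\preceq_{E_+(m_J)}\gamma_J^3S_{(1)}\quad(J\in\mathcal A_1),\qquad S_{(2)}\preceq_{E_-(m_K)}\gamma_K^3W\quad(K\in\mathcal A_2). \tag{13}$$

Steps 2 and 3 used only (b) and (11), which are symmetric in the two classes. We can thus treat the coordinates in which $S_{(1)}$ has the larger entry in the same way, with the classes interchanged. Where the two entries are equal there is nothing to choose. This gives

$$W\preceq_{E_+(m_K)}\gamma_K^3S_{(2)}\quad(K\in\mathcal A_2),\qquad S_{(1)}\preceq_{E_-(m_J)}\gamma_J^3W\quad(J\in\mathcal A_1). \tag{14}$$

Now (10) follows from (11), (13) and (14). □

**PROOF OF COROLLARY 1.** By (3), the sum $E_+(m_1)+E_-(m_2)$ is at least $(m_1+m_2-n+p+1)_+$. So (6) follows from (1), and Theorem 3 gives "$\le$" in (7).

In case (i) we have $m_\pm-1\le(n-p)/2<2n/3-p$. In case (ii) we have $m_\pm-1\le(n-1)/2<2n/3-p$. In both cases, therefore, $e_+(m_+-1)=e_-(m_--1)=0$. For any scatter estimator with this property, Theorem 1 together with (1) and (3) gives

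$$e_\pm(m)\ge\rho_X(m+m_\mp-1)=\min\{p,(m-m_\pm+1)_+\},\qquad 0\le m\le n. \tag{15}$$

This proves (7) and its optimality. It also shows that the ordinary breakdown point is $\min\{m_+,m_-\}/n$, which gives the value in (i).

In case (ii) let $m^*=\min\{m_++j-1,\ m_-+p-j\}$. The two terms add up to $n$, so $m^*-1\le M$. By (7), $\lambda_j$ withstands $m^*-1$ replacements. By (15), it does not withstand $m^*$. This is (8), and the last assertion follows by substitution. □

**PROOF OF PROPOSITION 1.** Write points as $(\xi,\eta,z)$ with $z\in\mathbb R^{p-2}$. We first note that $p$ generic points of $\{\xi=0\}$ and $p$ generic points of $\{\eta=0\}$ are together in general position. Any $p+1$ of them include a point from each group. Their determinant is not identically zero, because one point from each group can be placed off $\{\xi=\eta=0\}$ while the other $p-1$ points span this flat.

Choose generic pairs $(u_i,z_i)\in\mathbb R\times\mathbb R^{p-2}$, $i=1,\dots,3p$. Let $Y_\delta$ consist of three groups of $p$ points, of the forms

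$$(\delta u_i,\delta u_i,z_i),\qquad(u_i,0,z_i),\qquad(0,u_i,z_i).$$

The last two groups can be completed to a sample $X$ in general position, and $Y_\delta\in\mathcal Y_p(X)$ for all $\delta>0$.

The map $A_\delta(\xi,\eta,z)=(\xi/\delta,\eta-\xi,z)$ fixes the third group and sends the first group to the points $(u_i,0,z_i)$. Hence $A_\delta Y_\delta\in\mathcal Y_p(\tilde X)$ for a sample $\tilde X$ in general position that does not depend on $\delta$. If $e_+(p)=0$ at $\tilde X$, the first diagonal entry of $V(Y_\delta)$ is $O(\delta^2)$.

The same argument with $\xi$ and $\eta$ interchanged applies to the second diagonal entry. Thus $\lambda_{p-1}(V(Y_\delta))\to0$ as $\delta\to0$, so $e_-(p)\ge2$ at $X$. □

**PROOF OF THEOREM 4.** Fix $Y$. For nonempty $J$ put

$$r_J=\max\{d(Y_B):B\subset J,\ |B|\ge2|J|-n\}.$$

Since $|J\cap K|\ge2\min\{|J|,|K|\}-n$, we have

$$d(Y_{J\cap K})\le\max\{r_J,r_K\}. \tag{16}$$

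*Step 1: construction.* Let $q_l=2^l-1$, and let $L$ be the least integer with $q_L\ge p$. For $0\le l\le L$ let $\mathcal C_l$ consist of the sets $J$ such that $r_J\le q_l$ and $Y_J$ has the same affine hull as $Y$. These classes increase with $l$, and $N\in\mathcal C_L$. Let $l_0$ be the first index with $\mathcal C_{l_0}\ne\emptyset$.

For $l\ge l_0$ let $K_l$ minimize $\gamma_J$ in $\mathcal C_l$, and put $T_l=S_{K_l}$ and $g_l=\gamma_{K_l}$. Then $g_l\ge g_{l+1}$. All $T_l$ have range $U(Y)$, and we work on this space.

Put $W_L=T_L$. Given $W_{l+1}$, diagonalize it together with $T_l$ and consider the ratios of its entries to those of $T_l$. Among the ratios above 1, reset the $q_{l+1}$ largest to 1, or all of them if there are fewer. Do the same with the $q_{l+1}$ smallest ratios below 1. Call the resulting matrix $W_l$, and finally put $W=W_{l_0}$. By construction,

$$W_l\preceq_{q_{l+1}}W_{l+1}\quad\text{and}\quad W_{l+1}\preceq_{q_{l+1}}W_l. \tag{17}$$

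We claim that

$$g_l^{-(L-l)}T_l\preceq W_l\preceq g_l^{L-l}T_l. \tag{18}$$

This is clear for $l=L$. By (16) and Lemma 1, $T_{l+1}\preceq_{q_{l+1}}g_lT_l$ and $T_l\preceq_{q_{l+1}}g_lT_{l+1}$. If (18) holds for $l+1$, then at most $q_{l+1}$ ratios of $W_{l+1}$ to $T_l$ exceed $g_l^{L-l}$, and at most $q_{l+1}$ are below its reciprocal. All these ratios are reset, which proves (18) for $l$.

*Step 2: contaminated samples.* Let $Y\in\mathcal Y_m(X)$ and $\rho=\rho_X(2m)$. The assertion is trivial if $\rho=p$, so assume $\rho<p$ and hence $m<n/2$. Let $J$ index $n-m$ unchanged points. Then $r_J\le\rho$.

Enlarge $J$ to $J'$ by adding indices one at a time, each raising the dimension, until $Y_{J'}$ has the same affine hull as $Y$. Every basis of $J'$ consists of a basis of $J$ and all the added indices, so $\gamma_{J'}=\gamma_J$. A subset of $J'$ with at least $2|J'|-n$ elements contains at least $n-2m$ elements of $J$, so $r_{J'}\le\rho$.

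Let $l$ be the least index with $q_l\ge\rho$. Then $J'\in\mathcal C_l$. Hence $l\ge l_0$ and $g_l\le\gamma_J$, which is bounded in terms of $X$ alone.

Put $B=J\cap K_l$. Then $Y_B=X_B$, and $d(Y_B)\le q_l$ by (16). Applying Lemma 1 once in the sample $Y$ and once in the sample $X$ gives

$$T_l\preceq_{q_l}g_lS_B\preceq g_lS_N(X),\qquad S_N(X)\preceq_{q_l}\gamma_N(X)S_B\preceq\gamma_N(X)T_l.$$

Combining this with (17) and (18), we obtain $W\preceq_rC\,S_N(X)$ and $S_N(X)\preceq_rC\,W$. Here $C$ depends only on $X$, and

$$r=q_l+\sum_{s=1}^lq_s=3\cdot2^l-l-3.$$

Since $S_N(X)$ is positive definite, $e_\pm(m)\le r$. If $\rho=0$, then $l=0$ and $r=0$. Otherwise $l\ge1$ and $2^l\le2\rho$, so $r\le6\rho-4$. □

**PROOF OF PROPOSITION 2.** It suffices to show that almost surely the eigenvalues of $W$ and $V_k$ eventually stay in a compact subset of $(0,\infty)$.

Hyperplanes have probability zero. By tightness and compactness, there is therefore a $\delta>0$ such that every closed slab of width $\delta$ has probability at most $1/7$. By the Glivenko–Cantelli theorem for half-spaces and the strong law of large numbers, there is an $R$ such that almost surely, for all large $n$:

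- every such slab contains at most $n/6$ observations;
- the ball of radius $R$ about the origin contains at least $3n/4$ observations;
- $\lambda_1(S_N)\le R^2$.

Let $|J|>n/3$ and $\|a\|=1$. For each $i\in J$, more than $n/6$ indices $l\in J$ satisfy $|a'(y_i-y_l)|>\delta/2$. Hence

$$\delta^2/144\le a'S_Ja\le R^2. \tag{19}$$

Both guards are built from matrices $S_J$ with $|J|>n/3$. In Theorem 3 this follows from $M<2n/3$. In Theorem 4 we have $l_0=0$ and $W_{L-1}=T_{L-1}$, and for $l<L$ the inequality $r_{K_l}<p$ forces $|K_l|>n/2$.

Each construction takes at most $L$ steps. In each step two simultaneously diagonalized matrices $A,B$ are combined by copying every entry from one of them. The result lies between $(A^{-1}+B^{-1})^{-1}$ and $A+B$. With (19), this proves the claim for $W$.

For $V_k$, use the notation from the proof of Theorem 2. For large $n$ and every unit vector $a$ we have $\delta/2\le D(a)\le2R$ and $|\operatorname{med}(a'Y)|\le R$. The observations in the ball therefore have $O_i\le8R/\delta$. Applying (9) and (19) to these observations proves the claim for $V_k$. □
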